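\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\M}{\mathcal M}
\renewcommand{\P}{\mathcal P}
\newcommand{\HP}{\mathcal{HP}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Neural networks with harmonic and analytic activation]
{Neural network approximation with harmonic and analytic activation:\\
{\small A short proof by the maximum principle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{68T07, 41A30, 41A10, 31B05}
\keywords{Harmonic activation function, analytic activation function,
maximum principle, ridge function, residual network}

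\begin{abstract}
Park and Wojtowytsch showed that shallow networks with a non-polynomial harmonic
activation and orthogonally projected inputs approximate the same functions as
harmonic polynomials, and that a harmonic polynomial activation of degree $m$
generates exactly the harmonic polynomials of degree at most $m$. We give a short
proof which uses neither the theory of spherical harmonics nor the analyticity of
harmonic functions. On a sphere, an axially symmetric polynomial is a polynomial
in one variable, and the maximum principle reduces the theorem to counting such
polynomials. We also include brief proofs of the two companion theorems on shallow
and residual networks with analytic activation over $\R$ and $\C$. For residual
networks, the required block width drops from four to one.
\end{abstract}

\maketitle

\section{Introduction}

In scientific computing, the function to be learned is often known in advance to
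be holomorphic or harmonic. It is then natural to use networks which have this
property for every choice of weights \cite{calafa,ghosh}. Such networks cannot
approximate all continuous functions, and one would like to know which functions
they do approximate. Park and Wojtowytsch \cite{pw} answered this question in three
theorems, which we state with their original numbering. They single out the second
as their main new contribution, and it is the only one whose proof in \cite{pw} is
not elementary. Our principal aim is to simplify that proof. We prove the other two
theorems as well.

Throughout, $\K\in\{\R,\C\}$ and $D\subseteq\K^d$ is non-empty, open and bounded.
We write $\P_m$ for the polynomials of degree at most $m$ in $z=(z_1,\dots,z_d)$
with coefficients in $\K$, and $\P=\bigcup_m\P_m$. We call $\sigma:\K\to\K$
\emph{entire} if it is the sum of a power series $\sum_j c_jt^j$ which converges
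on all of $\K$. The shallow networks with activation $\sigma$ are
\[
\M_{\sigma,n}=\left\{\sum_{i=1}^n a_i\,\sigma(w_i\cdot z+b_i):
a_i,b_i\in\K,\ w_i\in\K^d\right\},\qquad
\M_\sigma=\bigcup_{n=1}^\infty\M_{\sigma,n},
\]
where $w\cdot z=\sum_l w_lz_l$. The Hermitian product used in \cite{pw} gives the
same classes, since we may conjugate the weights.

\begin{theorem}\label{thm shallow}
Let $\sigma:\K\to\K$ be entire.
\begin{enumerate}
\item For a polynomial $\sigma$ of degree $m$, we have $\M_\sigma=\P_m$.
\item For non-polynomial $\sigma$, the classes $\M_\sigma$ and $\P$ have the same
closure in $C^0(\overline D)$.
\end{enumerate}
\end{theorem}

In the harmonic setting, $\K=\R$ and the activation is a function
$\sigma:\R^k\to\R$ of $k\leq d$ variables. The inner linear maps are restricted to
multiples of orthogonal projections:
\begin{equation}\label{eq harmonic networks}
\M_\sigma=\operatorname{span}\big\{x\mapsto\sigma(\rho Px+b):
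\rho\in\R,\ b\in\R^k,\ P\in\R^{k\times d},\ PP^T=I_{k\times k}\big\}.
\end{equation}
Let $\HP_m=\{p\in\P_m:\Delta p=0\}$ and $\HP=\bigcup_m\HP_m$. The main theorem
reads as follows.

\begin{theorem}\label{thm harmonic}
Let $k\leq d$, let $\sigma:\R^k\to\R$ be harmonic, and define $\M_\sigma$ by
\eqref{eq harmonic networks}.
\begin{enumerate}
\item For a polynomial $\sigma$ of degree $m$, we have $\M_\sigma=\HP_m$.
\item For non-polynomial $\sigma$, the classes $\M_\sigma$ and $\HP$ have the same
closure in $C^0(\overline D)$.
\end{enumerate}
\end{theorem}

The idea of our proof is to look only at the unit sphere, which loses nothing by
the maximum principle. If $\sigma$ has degree at least $m$, the closure of
$\M_\sigma$ contains $m+1$ linearly independent elements of $\HP_m$ which are
symmetric about the $x_1$-axis. On the sphere, they become polynomials of degree at
most $m$ in $x_1$ alone. As there are $m+1$ of them, they span all such
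polynomials. Thus on the sphere a harmonic network can imitate the ordinary neuron
$(w\cdot x+b)^m$, and Theorem \ref{thm shallow} takes over.

The third theorem returns to $\sigma:\K\to\K$ and concerns residual networks. Such
a network maps $z\in\K^d$ to $A^Lz^{L-1}\in\K$ through the states
\[
z^0=A^0z+b^0,\qquad
z^\ell=z^{\ell-1}+A^\ell\sigma\big(W^\ell z^{\ell-1}+b^\ell\big)
\quad(1\leq\ell\leq L-1)
\]
in $\K^{d_0}$. Here $\sigma$ acts on each coordinate, and the $\ell$-th block has
width $D_\ell$, i.e.\ $W^\ell\in\K^{D_\ell\times d_0}$. Letting all weights vary
gives the class $\mathcal R_{L,\sigma}(d_0,D_1,\dots,D_{L-1})$.

\begin{theorem}\label{thm residual}
Let $\sigma:\K\to\K$ be entire and $m\geq1$.
\begin{enumerate}
\item Fix $L\geq2$. Whenever $d_0\geq d+1$ and $n=D_1+\dots+D_{L-1}$, the class
$\mathcal R_{L,\sigma}(d_0,D_1,\dots,D_{L-1})$ contains $\M_{\sigma,n}$. For
non-polynomial $\sigma$, both
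\[
\mathcal N_1=\bigcup_{D_1=1}^\infty\mathcal R_{L,\sigma}(d+1,D_1,0,\dots,0)
\quad\text{and}\quad
\mathcal N_2=\bigcup_{L'=1}^\infty\mathcal R_{L',\sigma}(d+1,m,\dots,m)
\]
have the same closure in $C^0(\overline D)$ as $\P$.
\item If $\sigma$ is not affine linear, then
$\widetilde{\mathcal N}_2=\bigcup_{L=1}^\infty\mathcal R_{L,\sigma}(d+2,m,\dots,m)$
has the same closure in $C^0(\overline D)$ as $\P$.
\end{enumerate}
\end{theorem}

In \cite{pw}, the second claim requires $m\geq4$. Our proof also shows that
$\widetilde{\mathcal N}_2=\P$, with no closure, if $\sigma$ is a polynomial of
degree at least two.

Let us compare with earlier work. The proof of Theorem \ref{thm harmonic} in
\cite{pw} rests on two facts, one for each inclusion. The first is that the
homogeneous harmonic polynomials of a given degree form an irreducible
representation of $O(d)$. It is derived in \cite[Appendix A]{pw} from Haar measure,
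the uniqueness of zonal harmonics, and Gegenbauer bases attached to fundamental
systems of points. The second is that a harmonic function on $\R^k$ has a globally
convergent expansion in harmonic polynomials.

The shortest earlier route we know replaces that appendix by the textbook proof of
irreducibility, see e.g.\ \cite[Section 5]{vallentin} or, for $d=3$,
\cite{vinberg}. One then has to
\begin{enumerate}
\item[(a)] find an axially symmetric element in every non-zero invariant subspace;
\item[(b)] show that such elements are unique up to scaling in each degree, either
by solving $\Delta p=0$ for their coefficients or by decomposing polynomials as
$\sum_i|x|^{2i}h_i$ with $h_i$ harmonic;
\item[(c)] deduce irreducibility by passing to invariant complements; and
\item[(d)] prove in addition that $\sigma$ is a limit of harmonic polynomials.
\end{enumerate}
We keep (a), but need neither (b) nor (c), and we never solve Laplace's equation.
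A single count, Lemma \ref{lemma sphere}, yields both inclusions, so (d) needs no
argument of its own. Irreducibility comes out as a by-product
(Remark \ref{remark irreducible}).

We are not aware of an earlier proof along these lines, but its ingredients are
classical. Counting axially symmetric functions is the idea behind the textbook
proofs just cited. Pairing the maximum principle with a dimension count is the
standard way to solve the Dirichlet problem on a ball for polynomial data
\cite[Chapter 5]{abr}. For Theorem \ref{thm shallow} we claim no new idea. We
differentiate with respect to the weights as in \cite{llps,mhaskar}, and doing so
in all weights at once and at a free bias merges the first three steps of the proof
in \cite{pw}. A different argument in one complex variable is given in
\cite{calafa}. In Theorem \ref{thm residual}, the first claim is proved by the
usual register construction \cite{kidger,pw}. For the second we borrow the
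four-instruction multiplication of Ben-Or and Cleve \cite{benor}. Deep narrow
feedforward networks with polynomial activation were treated over $\R$ by Kidger
and Lyons \cite{kidger}.

\section{Proof of Theorem \ref{thm shallow}: Shallow networks}

We leave aside the trivial activation $\sigma\equiv0$ and set $\deg\sigma=\infty$
if $\sigma$ is not a polynomial. In both the entire and the harmonic case, for
every integer $0\leq j\leq\deg\sigma$,
\begin{equation}\label{eq bias}
\text{some derivative of $\sigma$ of order $j$ is non-zero at some point $b$.}
\end{equation}
Otherwise $\sigma$ would be a polynomial of degree less than $j$ by Taylor's
formula. We use this together with the following standard observation.

\begin{lemma}\label{lemma derivative}
Let $K\subseteq\K^d$ be compact and $X$ a closed linear subspace of $C^0(K)$. Let
$F:\K^n\times\K^d\to\K$ be smooth if $\K=\R$ and holomorphic if $\K=\C$. If
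$F(w,\cdot)\in X$ for all $w$, then $\partial_w^\alpha F(w,\cdot)\in X$ for all $w$
and all multi-indices $\alpha$.
\end{lemma}

\begin{proof}
The difference quotient
\[
\frac{F(w+he_i,\cdot)-F(w,\cdot)}h
=\int_0^1(\partial_{w_i}F)(w+she_i,\cdot)\,\mathrm ds
\]
belongs to $X$ and tends to $\partial_{w_i}F(w,\cdot)$ uniformly on $K$ as $h\to0$.
Hence $\partial_{w_i}F$ satisfies the same hypotheses as $F$, and we can iterate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm shallow}]
By Lemma \ref{lemma derivative}, the closure of $\M_\sigma$ in $C^0(\overline D)$
contains
\[
\partial_w^\alpha\big|_{w=0}\,\sigma(w\cdot z+b)=\sigma^{(|\alpha|)}(b)\,z^\alpha
\]
for all $\alpha$ and $b$. By \eqref{eq bias}, it contains every monomial $z^\alpha$
with $|\alpha|\leq\deg\sigma$.

If $\deg\sigma=m<\infty$, then $\M_\sigma\subseteq\P_m$ is finite-dimensional and
therefore closed. As polynomials are determined by their values on $D$, we obtain
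$\M_\sigma=\P_m$. If $\deg\sigma=\infty$, we have shown that
$\P\subseteq\overline{\M_\sigma}$. Conversely $\M_\sigma\subseteq\overline\P$,
because $\sigma(w\cdot z+b)=\sum_jc_j(w\cdot z+b)^j$ uniformly on $\overline D$.
\end{proof}

The choice $\sigma(t)=t^m$ gives the one consequence needed in the next section:
\begin{equation}\label{eq ridge}
\P_m=\operatorname{span}\big\{(w\cdot z+b)^m:w\in\K^d,\ b\in\K\big\}.
\end{equation}

\section{Proof of Theorem \ref{thm harmonic}: Harmonic shallow networks}

\subsection{Harmonic polynomials on the sphere}

Let $B$ be the closed unit ball of $\R^d$ and $S$ its boundary. We take three
textbook facts for granted; for the first two, see \cite[Chapter 1]{abr}.
\begin{itemize}
\item Harmonic functions are infinitely differentiable.
\item \emph{Maximum principle.} If $u$ is harmonic on $\R^d$, then
$\max_B|u|=\max_S|u|$.
\item \emph{Weierstrass theorem.} Polynomials are dense in $C^0(S)$.
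\end{itemize}
We call a space $V$ of functions \emph{invariant} if $v\circ O\in V$ for all
$v\in V$ and $O\in O(d)$.

\begin{lemma}\label{lemma sphere}
Let $V$ be an invariant linear subspace of $\HP_m$ which contains a non-zero
homogeneous polynomial of each degree $j=0,\dots,m$. Then every $q\in\P_m$ agrees
on $S$ with an element of $V$.
\end{lemma}

\begin{proof}
A non-zero homogeneous polynomial is non-zero somewhere on $S$. After an orthogonal
change of variables and multiplication by a constant, it equals $1$ at $e_1$. So
for $0\leq j\leq m$ the finite-dimensional affine space
\[
A_j=\{v\in V: v(te_1)=t^j\text{ for all }t\in\R\}
\]
is non-empty. Let $v_j$ be its unique element of least $L^2(B)$-norm. If
$O\in O(d)$ fixes $e_1$, then $v_j\circ O$ lies in $A_j$ and has the same norm, so
$v_j\circ O=v_j$.

Thus $v_j(x)=v_j(x_1,\pm r,0,\dots,0)$, where $r^2=x_2^2+\dots+x_d^2$. As both
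signs are allowed, the right-hand side contains only even powers of $r$.
Substituting $r^2=1-x_1^2$, we find a polynomial $g_j$ in one variable with
\[
v_j(x)=g_j(x_1)\quad\text{for }x\in S,\qquad \deg g_j\leq m.
\]
(If $d=1$, take $g_j=v_j$.)

Suppose that $\sum_j\lambda_jg_j=0$. Then $\sum_j\lambda_jv_j$ vanishes on $S$, and
hence on $B$ by the maximum principle. On the $x_1$-axis this reads
$\sum_j\lambda_jt^j=0$ for $|t|\leq1$, so all $\lambda_j$ are zero. The $m+1$
polynomials $g_0,\dots,g_m$ are therefore a basis of the polynomials of degree at
most $m$ in one variable.

Consequently $V|_S$ contains $g(x_1)$ for every such polynomial $g$. By invariance
it contains $g(e\cdot x)$ for every unit vector $e$, and in particular every
function $(w\cdot x+b)^m$. These span $\P_m$ by \eqref{eq ridge}.
\end{proof}

\subsection{Approximation by harmonic networks}

All networks in \eqref{eq harmonic networks} are harmonic, since
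\[
\Delta_x\,\sigma(\rho Px+b)
=\rho^2\operatorname{tr}\big(PP^T(\nabla^2\sigma)(\rho Px+b)\big)
=\rho^2(\Delta\sigma)(\rho Px+b)=0.
\]
The substitutions $x\mapsto\rho Ox$ with $\rho\in\R$ and $O\in O(d)$ map $\HP_m$
into itself by the same computation, and they map $\M_\sigma$ into itself because
$(PO)(PO)^T=PP^T$.

\begin{proof}[Proof of Theorem \ref{thm harmonic}]
After a dilation, we may assume that $\overline D\subseteq B$. Two classes with the
same closure in $C^0(B)$ then have the same closure in $C^0(\overline D)$, so we
work in $C^0(B)$. We identify polynomials with their restrictions to $B$ and write
$X$ for the closure of $\M_\sigma$.

{\bf Step 1.} Let $0\leq m\leq\deg\sigma$ be an integer. We check that Lemma
\ref{lemma sphere} applies to the invariant space $V=X\cap\HP_m$. Given
$0\leq j\leq m$, choose $b$ as in \eqref{eq bias} and put
$f(x)=\sigma\big((x_1,\dots,x_k)+b\big)$. For every $\rho\in\R$, the function
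$x\mapsto f(\rho x)$ is in $\M_\sigma$. By Lemma \ref{lemma derivative}, $X$
contains
\[
\partial_\rho^j\big|_{\rho=0}\,f(\rho x)
=\sum_{|\alpha|=j}\frac{j!}{\alpha!}\,\partial^\alpha f(0)\,x^\alpha.
\]
This polynomial is homogeneous of degree $j$, non-zero by the choice of $b$, and
harmonic because $\Delta_x$ commutes with $\partial_\rho$. Hence
\begin{equation}\label{eq trace}
\text{every $q\in\P_m$ agrees on $S$ with some $v\in X\cap\HP_m$.}
\end{equation}

{\bf Step 2.} Let $\deg\sigma=m<\infty$. Then $\M_\sigma\subseteq\HP_m$ is
finite-dimensional, so $X=\M_\sigma$. If $q\in\HP_m$, the function $v$ in
\eqref{eq trace} equals $q$ by the maximum principle. Thus $\M_\sigma=\HP_m$.

{\bf Step 3.} Let $\deg\sigma=\infty$, let $u$ be harmonic on $\R^d$, and let
$\eps>0$. By the Weierstrass theorem and \eqref{eq trace}, there is $v\in X\cap\HP$
with $|u-v|<\eps$ on $S$. By the maximum principle, $|u-v|<\eps$ on $B$. Hence $u$
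lies in both $X$ and $\overline{\HP}$. Taking $u\in\HP$ gives
$\overline{\HP}\subseteq X$, and taking $u\in\M_\sigma$ gives
$X\subseteq\overline{\HP}$.
\end{proof}

\begin{remark}\label{remark irreducible}
The irreducibility statement \cite[Lemma 3.2]{pw} follows from Lemma
\ref{lemma sphere}. Let $p\neq0$ be a homogeneous harmonic polynomial of degree
$m\geq1$, and let $W$ be the span of all $p\circ O$ with $O\in O(d)$. The lemma
applies to $V=W+\HP_{m-1}$, since suitable partial derivatives of $p$ supply the
lower degrees. By the maximum principle $V=\HP_m$. Comparing terms of degree $m$
shows that $W$ contains every homogeneous harmonic polynomial of that degree.
\end{remark}

\section{Proof of Theorem \ref{thm residual}: Deep residual networks}

\begin{proof}
The closure $\overline\P$ of $\P$ in $C^0(\overline D)$ is a closed algebra
containing the constants. Together with $f$, it therefore contains the uniformly
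convergent sum $\sigma\circ f=\sum_jc_jf^j$. By induction over the layers, every
residual network lies in $\overline\P$. For the statements about closures, it
remains to approximate polynomials by networks.

{\bf First claim.} Given $f\in\M_{\sigma,n}$, divide its neurons into groups of
sizes $D_1,\dots,D_{L-1}$. Start from the state $(z,0,\dots,0)\in\K^{d_0}$. The
$\ell$-th block evaluates the $\ell$-th group on the first $d$ coordinates, which
never change, and adds the result to coordinate $d+1$. At the end this coordinate
holds $f(z)$, and we take it as the output. This proves the inclusion. Padding with
zero neurons, we see that $\mathcal N_1$, $\mathcal N_2$ and
$\widetilde{\mathcal N}_2$ all contain $\M_\sigma$. If $\sigma$ is not a
polynomial, all three have closure $\overline\P$ by Theorem \ref{thm shallow}.

{\bf Second claim.} Only the case $2\leq\deg\sigma<\infty$ is left. Write the state
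as $y=(z,u,v)\in\K^d\times\K\times\K$. By a \emph{move} we mean a finite
composition of maps $y\mapsto y+a\,\sigma(w\cdot y+b)$ with $a,w\in\K^{d+2}$ and
$b\in\K$. Every move can be carried out by blocks of any width $m\geq1$.

By Theorem \ref{thm shallow}, a polynomial $Q$ of degree at most two in $d+1$
variables is a finite sum of neurons. Adding these one at a time shows that each of
the updates
\[
u\leftarrow u+Q(z,v)\qquad\text{and}\qquad v\leftarrow v+Q(z,u)
\]
is a move, since the neurons do not read the coordinate which they modify.

We claim that $u\leftarrow u+p(z)$ and $v\leftarrow v+p(z)$ are moves for every
monomial $p(z)=cz^\alpha$ with $c\in\K$. We have just seen this for $|\alpha|=0$.
If it holds for $p$ and $-p$, then the four successive moves
\[
v\leftarrow v+p(z),\qquad u\leftarrow u+z_iv,\qquad
v\leftarrow v-p(z),\qquad u\leftarrow u-z_iv
\]
restore $v$ and add $z_i\,p(z)$ to $u$. The roles of $u$ and $v$ can be exchanged,
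so the claim follows by induction on $|\alpha|$. Starting from $(z,0,0)$, we can
now add the monomials of any polynomial to $u$ and output $u$. Thus
$\P\subseteq\widetilde{\mathcal N}_2$, and equality holds because $\sigma$ is a
polynomial.
\end{proof}

\section{Conclusion and Further Directions}

The harmonic approximation theorem reduces to the one for ordinary shallow
networks, because axial symmetry on a sphere means dependence on one coordinate.
The reduction needs only calculus, linear algebra, the maximum principle and the
Weierstrass theorem. All three theorems of \cite{pw} thus have proofs at the
undergraduate level.

Two limitations of the original results remain.
\begin{enumerate}
\item Lemma \ref{lemma derivative} relies on difference quotients, so the outer
weights may become large as the error decreases. We obtain no approximation rates
under a bound on the weights.
\item The moves in the proof of Theorem \ref{thm residual} were chosen to keep the
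argument short. Their depth grows exponentially with the degree of the monomial,
and we have not tried to optimize it.
\end{enumerate}

\end{document}
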